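\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\GL}{GL}

\title{A Sharp Condition-Number Threshold for Complementarity Constrained Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a uniform matrix modulus is positive, an overdetermined generalized absolute value equation (GAVE) has at most one solution, and that solution obeys a global error bound. We determine how large the modulus must be for the solution to be efficiently computable. There is a universal constant $\kappa_*\in[4.35,7.3]$, given by an explicit variational formula, with two properties. For every fixed bound below $\kappa_*$ on the associated condition number, a deterministic polynomial-time algorithm solves consistent systems exactly and approximates the least residual of inconsistent systems within a constant factor. For every fixed bound above $\kappa_*$, solvability cannot be decided in polynomial time unless NP has randomized algorithms running in time $2^{\ell^{o(1)}}$ on inputs of length $\ell$.
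\end{abstract}

\section{Introduction}

Uniqueness theorems and error bounds say when a complementarity system is well posed. We ask when a well-posed system can also be solved efficiently. Following Xiao, Zhang and Zhong \cite{XZZ}, consider
\begin{equation}\label{eq:model}
 r_*:=\min_{y\in\cC}\|r(y)\|,\qquad r(y):=Hy-c,\qquad
 \cC:=\{(u,v)\in\R^n_+\times\R^n_+:u\odot v=0\},
\end{equation}
where $H=[P,\ Q]\in\R^{m\times 2n}$ and $\odot$ is the entrywise product. We assume $m\geq n$ throughout. The analysis in \cite{XZZ} rests on a modulus $\mu_C$, from which we form a condition number:
\[
 \mu_C:=\min_{\Theta\ \text{diagonal},\ 0\preceq\Theta\preceq I}
 \sigma_{\min}\bigl(P\Theta-Q(I-\Theta)\bigr),
 \qquad \kappa(H):=\frac{\|H\|}{\mu_C}.
\]
If $\mu_C>0$, there is at most one zero-residual point $y^\dagger\in\cC$, and it satisfies $\|y-y^\dagger\|\leq\|r(y)\|/\mu_C$ for all $y\in\cC$. If also $m=n$, every projected stationary point is a solution \cite{XZZ}. The first example below gives the main application. The second shows that the last property fails for $m>n$.

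\begin{example}[GAVE]
With $P=A-B$, $Q=-A-B$ and $y=(x^+,x^-)$, problem \eqref{eq:model} minimizes $\|Ax-B|x|-c\|$. Every $H$ arises in this way, and
\[
 \kappa(H)=\sqrt2\,\|[A,\ B]\|\Big/\min_{d\in[-1,1]^n}\sigma_{\min}(A-B\operatorname{diag}(d)).
\]
\end{example}

\begin{example}[A false stationary point]\label{ex:trap}
Let $P=(1,1,0)^\top$ and $Q=c=(1,0,1)^\top$. Then $\|H\|^2=3$, $\kappa(H)=\sqrt6$, and $(0,1)$ has zero residual. A gradient step for $\frac12\|r\|^2$ with stepsize $\alpha<1/3$ takes $(1/2,0)$ to $(1/2,3\alpha/2)$. Projection onto $\cC$ takes it back to $(1/2,0)$.
\end{example}

Is such a failure a defect of one method, or is the problem itself hard? The answer changes at a single value of $\kappa(H)$.

\subsection{Related work}

Absolute value equations are NP-hard in general \cite{Man}. Zamani and Hlad\'ik \cite{ZH} studied error bounds and a condition number for square systems. Linear complementarity problems with sufficient matrices can be solved in time polynomial in the input length and the handicap; see \cite{ENV,MVV} for recent bounds.

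For rectangular GAVEs, Alcantara, Chen and Tam \cite{ACT} analyzed alternating projections. Xie, Qi and Han \cite{XQH} proved an error bound under $\mu_C>0$. Their basic condition for linear convergence on consistent systems is the stronger inequality $\sigma_{\min}(MA)>\|MB\|$ for a suitable matrix $M$. Blumensath \cite{Blu} proved convergence of projected iterations on unions of subspaces when the distortion is small. Lin, Mirrokni and Woodruff \cite{LMW} proved a conditional barrier for sparse least squares that relates the support size to the condition number. We know of no earlier result that locates the limit of tractability for \eqref{eq:model}, or that shows \eqref{eq:model} to be hard with $\kappa(H)$ bounded. Inconsistent systems are left open in \cite{XZZ}.

Several ideas below come from complexity theory. Matching a semidefinite relaxation with a reduction through a single variational constant follows Raghavendra \cite{Rag}. Adding a cut whenever rounding fails goes back at least to \cite{CFLP}. The central-limit gadget of Lemma~\ref{lem:gadget} is modeled on \cite{GRSW,BRS}. Lemma~\ref{lem:agree} is an agreement theorem in the tradition of \cite{RS}, and its decoding step adapts \cite{IKW,BDN}. Our use of a sparse, expanding family of subspaces was suggested by Golowich's construction from low-rank matrices \cite{Gol}. The main new difficulty is that a bound on $\kappa(H)$ constrains \emph{every} vector of $\ker H$, including those concentrated on few coordinates, while the system must remain exactly solvable. We resolve it with an encoding by alternating forms.

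\subsection{Contributions}

\begin{itemize}
\item We define a constant $\kappa_*$ by a variational problem over planar distributions and prove $\sqrt{10+4\sqrt5}\leq\kappa_*\leq7.3$ (Proposition~\ref{prop:bounds}).
\item For every fixed $\kappa<\kappa_*$, we give a deterministic polynomial-time algorithm for the instances with $\kappa(H)\leq\kappa$. It returns $y\in\cC$ with $\|r(y)\|\leq C_\kappa r_*$, where $C_\kappa$ depends only on $\kappa$ (Theorem~\ref{thm:alg}).
\item For every fixed $\kappa>\kappa_*$, we show that no polynomial-time algorithm decides whether $r_*=0$ on the instances with $\kappa(H)\leq\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\ell^{o(1)}})$. This holds even when $m\leq n+n^\varepsilon$ (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} defines and bounds $\kappa_*$. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:hard} proves the matching hardness result, and Section~\ref{sec:end} lists what remains open.

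\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, $t^\pm:=\max\{\pm t,0\}$, and $[k]:=\{1,\dots,k\}$. We write $y_i=(u_i,v_i)$ for the $i$th pair of $y$, and use $\cC$ for the complementarity set in any dimension. Differences of points of $\cC$ lie in the cone $\mathcal K:=\{(u,v):u\odot v\leq0\}$. This cone consists of the vectors $(\Theta x,-(I-\Theta)x)$ with $\Theta$ as above, so
\begin{equation}\label{eq:mu}
 \mu_C=\min_{0\neq w=(u,v)\in\mathcal K}\frac{\|Hw\|}{\|u-v\|},
 \qquad\text{and}\qquad \|w\|\leq\|u-v\|\ \text{ on }\mathcal K.
\end{equation}
For $\kappa>\sqrt2$, put $\lambda=\lambda(\kappa):=1-2/\kappa^2$ and
\[
 \varphi_\kappa(u,v):=\bigl\|(\lambda|u+v|-|u-v|)^+\bigr\|^2-(1-\lambda^2)\|u-v\|^2 .
\]
This function is even, homogeneous of degree two, nondecreasing in $\kappa$, and a sum over the pairs. It turns a bound on $\kappa(H)$ into a separable inequality.

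\begin{lemma}\label{lem:phi}
Let $\sqrt2<\kappa<\kappa_1$.
\begin{enumerate}
\item[(i)] If $H$ is an orthogonal projector and $\varphi_\kappa\geq0$ on $\ker H$, then $\mu_C\geq1/\kappa$, and so $\kappa(H)\leq\kappa$.
\item[(ii)] If $\kappa(H)\leq\kappa$, then $\varphi_{\kappa_1}(w)\geq-C_1\|Hw\|^2/\|H\|^2$ for all $w$, where $C_1:=4\kappa^2/(\kappa_1^2-\kappa^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:envelope}
 \min_{w'=(u',v')\in\mathcal K}\bigl\{\|w-w'\|^2-\kappa^{-2}\|u'-v'\|^2\bigr\}
 =\frac{\varphi_\kappa(w)}{2\lambda(1+\lambda)} .
\end{equation}
It suffices to treat one pair. Put $x=|u-v|$, $t=|u+v|$ and $p=|u'-v'|$. The constraint is $|u'+v'|\leq p$, so for fixed $p$ twice the minimum equals
\[
 \lambda(p-x/\lambda)^2+((t-p)^+)^2-(1-\lambda)x^2/\lambda .
\]
The first two terms have minimum $\frac{\lambda}{1+\lambda}((t-x/\lambda)^+)^2$ over $p\geq0$. This proves \eqref{eq:envelope}.

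For (i), take $w'\in\mathcal K$ and apply \eqref{eq:envelope} to $w=w'-Hw'\in\ker H$. For (ii), scale so that $\|H\|=1$. Every $w'\in\mathcal K$ satisfies
\[
 \|u'-v'\|^2\leq\kappa^2(\|w-w'\|+\|Hw\|)^2
 \leq\kappa_1^2\bigl(\|w-w'\|^2+\tfrac14C_1\|Hw\|^2\bigr).
\]
Now apply \eqref{eq:envelope} with $\kappa_1$.
\end{proof}

\begin{definition}
Let $Y$ be a finitely supported random vector in $\cC$, of any dimension. Let $G$ be an independent centered Gaussian vector with the same covariance. For $\rho\in[0,1]$, set
\[
 Z_\rho:=\rho\,(Y-\E Y)+\sqrt{1-\rho^2}\,G,\qquad
 \Psi_\kappa(Y,\rho):=\E\,\varphi_\kappa(Z_\rho).
\]
The \emph{threshold} is
\begin{equation}\label{eq:threshold}
 \kappa_*:=\inf\Bigl\{\kappa>\sqrt2:\ \min_{\rho\in[0,1]}\Psi_\kappa(Y,\rho)>0\ \text{ for some }Y\Bigr\}.
\end{equation}
\end{definition}

Since $\varphi_\kappa$ is separable, $\Psi_\kappa$ depends only on the planar laws of the pairs $Y_i$.

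\begin{proposition}\label{prop:bounds}
We have $4.35<\sqrt{10+4\sqrt5}\leq\kappa_*\leq7.3$.
\end{proposition}

\begin{proof}
Write a pair of $Y$ as $(\xi^+,\xi^-)$. Let $x$ and $t$ be the difference and the sum of the two coordinates in the corresponding pair of $Z_\rho$.

For the lower bound take $\rho=1$, so $x=\xi-\E\xi$ and $t=|\xi|-\E|\xi|$. By symmetry assume $\E\xi\geq0$. Put $a:=2\E\xi^-$ and $W:=\operatorname{dist}(\xi,[0,\E\xi])=\xi^-+x^+$. Then $W\leq|x|$ and $\E W=\E\xi^-+\E x^-\geq a$. Also $t\leq|x|$ and $-t-|x|=a-2W$. Hence
\[
 \E((|t|-|x|)^+)^2=\E((a-2W)^+)^2\leq\E(a-W/2)^2\leq\tfrac14\E W^2\leq\tfrac14\E x^2 .
\]
The pair therefore contributes at most $(\frac54\lambda^2-1)\E x^2$ to $\Psi_\kappa(Y,1)$. This is nonpositive when $\kappa^2\leq10+4\sqrt5$.

For the upper bound take $\kappa=7.3$, so $\lambda^2>0.9263$. Use one pair, with $\xi=0,1,-1$ having probabilities $\frac34,\frac18,\frac18$. Then $\E x^2=\frac14$. Put $s=\sqrt{1-\rho^2}$. Given $\xi=0$, we have $x=sg/2$ with $g$ standard normal, while $t$ is independent of $g$ and has second moment $(1+2s^2)/16$. Apply
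\[
 ((a-b)^+)^2\geq\theta a^2-\theta b^2/(1-\theta)\qquad(a,b\geq0,\ 0\leq\theta<1)
\]
with $a=\lambda|t|$, $b=|x|$ and $\theta=(1-|g|/1.2)^+$. Gaussian integration gives $\E\theta>0.428$ and $\E[\theta g^2/(1-\theta)]=\E[|g|(1.2-|g|)^+]<0.188$. Thus
\[
 \Psi_\kappa(Y,\rho)\geq\frac34\Bigl(\frac{0.428\lambda^2(1+2s^2)}{16}-0.047s^2\Bigr)-\frac{1-\lambda^2}{4}.
\]
The right side increases with $s^2$ and exceeds $0.01858-0.01843>0$ at $s=0$.
\end{proof}

\begin{remark}
The range $\kappa(H)<\kappa_*$ contains Example~\ref{ex:trap}. It also contains instances for which $\sigma_{\min}(MA)>\|MB\|$ fails for every $M$. Indeed, let $H$ be the orthogonal projector whose kernel is spanned by $(u,v)=((1,1),(-1,1))$. Lemma~\ref{lem:phi} gives $\kappa(H)\leq\sqrt{4+2\sqrt2}<2.62$, while $A(u-v)=B(u+v)$ and $\|u-v\|=\|u+v\|$.
\end{remark}

\section{Algorithmic Framework}\label{sec:alg}

The algorithm repeatedly halves a bound on the residual. Each halving is done by projected-gradient steps on a convex set of moments. The last step is the face refinement of \cite{XZZ}.

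Let $\kappa(H)\leq\kappa<\kappa_*$. Enlarging $\kappa$ if necessary, fix rationals $\sqrt2<\kappa<\kappa_1<\kappa_2<\kappa_*$. Put
\[
 \gamma:=\bigl(\lambda(\kappa_2)^2-\lambda(\kappa_1)^2\bigr)/256,
\]
and choose a rational $\delta\in(0,1/16]$ with $\max\{7,49C_1\}\,\delta^2\leq\gamma$. Scale $(H,c)$ so that $1\leq\|H\|\leq2$.

A \emph{halving step} receives $y^0\in\cC$ and a bound $R\geq\|r(y^0)\|$. We describe it for $R=1$; in general, divide $c$ and $y^0$ by $R$ and multiply the output by $R$. Let $\Gamma_i$ be the set of nonnegative complementary pairs in $(\delta/n)\mathbb Z^2$ within distance $2\kappa+1$ of $y_i^0$. It has $O(n)$ elements.

A \emph{lifted point} $\xi=(\nu,X)$ consists of probability distributions $\nu_i$ on $\Gamma_i$ and a symmetric matrix $X$ of order $2n$. Let $Y$ have independent pairs $Y_i\sim\nu_i$, and put $\bar y:=\E Y$. We require
\[
 X_{ii}=\E(Y_i-y_i^0)(Y_i-y_i^0)^\top\quad(i\in[n]),\qquad
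 \Sigma:=X-(\bar y-y^0)(\bar y-y^0)^\top\succeq0,
\]
where $X_{ii}$ is the $2\times2$ block of the $i$th pair. The lifted points form a compact convex set $\mathcal R$. The lifted residual
\[
 \mathcal E(\xi):=\|r(\bar y)\|^2+\tr(H\Sigma H^\top)
\]
is an affine function of $\xi$. Start from the moments of independent uniform pairs $Y_i$. At the current point $\xi$, distinguish three cases.
\begin{enumerate}
\item[(a)] If $\mathcal E(\xi)>16\delta^2$, set $J:=-\mathcal E$.
\item[(b)] Otherwise, if $\tr\Sigma\leq1/64$, return a point of $\prod_i\Gamma_i$ nearest to $\bar y$.
\item[(c)] Otherwise, choose $\rho$ with $\Psi_{\kappa_1}(Y,\rho)\leq-2\gamma$. With $G\sim N(0,\Sigma)$, define the linear function
\[
 J(\nu',X'):=\sum_{i=1}^n\sum_{a\in\Gamma_i}\nu_i'(a)\,
 \E\,\varphi_{\kappa_1}\bigl(\rho(a-\bar y_i)+\sqrt{1-\rho^2}\,G_i\bigr).
\]
\end{enumerate}
In cases (a) and (c), update
\begin{equation}\label{eq:update}
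 \xi\leftarrow\Pi_{\mathcal R}\bigl(\xi+\delta^2\Lambda^{-2}\nabla J\bigr).
\end{equation}
Here $\Pi_{\mathcal R}$ is the Euclidean projection, and $\Lambda$ bounds both $\|\nabla J\|$ and the diameter of $\mathcal R$. We can take $\Lambda=O(n)$, because $\nabla J$ has $O(n^2)$ bounded entries, $X\succeq0$ and $\tr X=O(n)$. The step \emph{fails} if it makes more than $\Lambda^4/\delta^4$ updates.

The set $\cC$ is the union of $2^n$ faces, each obtained by setting one coordinate of every pair to zero. For rational data, the least squared residual on a face is the value of a convex quadratic program, so it has polynomial bit length. We can therefore fix $R_{\min}>0$, of polynomial bit length, such that the least residual on each face is zero or exceeds $R_{\min}$.

\begin{algorithm}[htbp]
\caption{Lifted projected-gradient method}\label{alg}
\begin{algorithmic}[1]
\STATE Set $y=0$, and let $R$ be the least power of two with $R\geq\max\{1,\|c\|\}$.
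\WHILE{$R>R_{\min}$}
\STATE Run the halving step on $(y,R)$. If it fails, return $y$.
\STATE Replace $y$ by the output of the step, and $R$ by $R/2$.
\ENDWHILE
\STATE Solve $Hy'=c$ on the linear span of a face containing $y$, and return $y'$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The key fact is that every function $J$ points toward one and the same lifted point.

\begin{lemma}\label{lem:halve}
The halving step can be implemented in polynomial time. Any point $y$ that it returns satisfies $\|r(y)\|\leq R/2$. It does not fail if $r_*\leq\delta R$.
\end{lemma}

\begin{proof}
Take $R=1$. In case (b), $\|y-\bar y\|^2\leq\E\|Y-\bar y\|^2=\tr\Sigma$, so $\|r(y)\|\leq4\delta+2/8\leq1/2$.

Next, case (c) is well defined. Since $\kappa_2<\kappa_*$, some $\rho$ satisfies $\Psi_{\kappa_2}(Y,\rho)\leq0$. The two coordinates of $Y_i$ have nonpositive covariance, so $Z_\rho=(u,v)$ satisfies $\E\|u-v\|^2\geq\tr\Sigma>1/64$. Moreover $\varphi_{\kappa_1}\leq\varphi_{\kappa_2}-256\gamma\|u-v\|^2$. Hence $\Psi_{\kappa_1}(Y,\rho)\leq-4\gamma$.

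Suppose that $r_*\leq\delta$, and let $y^*$ be a minimizer. By \eqref{eq:mu}, $\|y^*-y^0\|\leq2\kappa$. Rounding $y^*$ down to the grid gives $\hat y\in\prod_i\Gamma_i$ with $\|r(\hat y)\|\leq3\delta$. Let $\hat\xi\in\mathcal R$ be the lifted point of the constant vector $\hat y$. We claim that
\begin{equation}\label{eq:gap}
 J(\hat\xi)-J(\xi)\geq7\delta^2 .
\end{equation}
In case (a), this follows from $\mathcal E(\hat\xi)\leq9\delta^2$. In case (c), we have $\Sigma_{ii}=\Cov Y_i$, so $J(\xi)=\Psi_{\kappa_1}(Y,\rho)\leq-2\gamma$. On the other hand, $J(\hat\xi)=\E\varphi_{\kappa_1}(W)$ for $W:=\rho(\hat y-\bar y)+\sqrt{1-\rho^2}\,G$. Since $\mathcal E(\xi)\leq16\delta^2$,
\[
 \E\|HW\|^2\leq\rho^2(3\delta+4\delta)^2+(1-\rho^2)16\delta^2\leq49\delta^2 .
\]
Lemma~\ref{lem:phi}(ii) gives $J(\hat\xi)\geq-\gamma$, which proves \eqref{eq:gap}.

By \eqref{eq:gap} and nonexpansiveness of $\Pi_{\mathcal R}$, each update \eqref{eq:update} lowers $\|\xi-\hat\xi\|^2$ by at least $13\delta^4/\Lambda^2$. This quantity starts at no more than $\Lambda^2$, so the step does not fail.

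It remains to discuss precision. The factor $13$ leaves room for inverse-polynomial errors in $\nabla J$ and in the projection, provided the iterates stay in $\mathcal R$. The coefficients of $J$ and the values of $\Psi_{\kappa_1}$ are sums of planar Gaussian integrals, which quadrature computes to this accuracy. The margin between $-4\gamma$ and $-2\gamma$ lets us find $\rho$ by a grid search over $\arccos\rho$. If $\Gamma_i$ lies on one axis, delete the other coordinate, which vanishes identically. Then all probabilities and all eigenvalues of $\Sigma$ at the starting point are at least $1/\mathrm{poly}(n)$. So $\mathcal R$ contains a known ball of radius $1/\mathrm{poly}(n)$ in its affine hull. We round the argument of $\Pi_{\mathcal R}$ to $O(\log n)$ bits per entry. The ellipsoid method \cite{GLS} then finds, in polynomial time, a point of $\mathcal R$ within the required distance of the projection.
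\end{proof}

We now obtain the first half of the threshold result.

\begin{theorem}\label{thm:alg}
Fix $\kappa<\kappa_*$. On rational instances with $m\geq n$ and $\kappa(H)\leq\kappa$, Algorithm~\ref{alg} runs in deterministic polynomial time and returns $y\in\cC$ with
\[
 \|r(y)\|\leq C_\kappa\,r_*,
\]
where $C_\kappa$ depends only on $\kappa$. In particular, it decides whether $r_*=0$ and, if so, returns the exact solution.
\end{theorem}

\begin{proof}
There are polynomially many halving steps. Their outputs lie on explicit grids and have norm at most $\kappa(\|c\|+R)$, so they have polynomial bit length. If a step fails, Lemma~\ref{lem:halve} gives $\|r(y)\|\leq R<r_*/\delta$. Otherwise the loop ends with $\|r(y)\|\leq R_{\min}$, so every face containing $y$ contains a zero-residual point. As $\mu_C>0$, the matrix $H$ is injective on the span of that face, and the last line returns this point. Take $C_\kappa=1/\delta$.
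\end{proof}

\section{Hardness Above the Threshold}\label{sec:hard}

For $\kappa>\kappa_*$ we construct kernels in which every vector looks, block by block, like a multiple of some $Z_\rho$. The construction has three stages. We encode a formula by alternating forms. From these we build a space of block vectors with essentially at most one large entry per block. Finally, a central-limit gadget turns the large entry into $Y-\E Y$ and the remaining entries into $G$.

We use the Schwartz--Zippel bound throughout: a nonzero polynomial of degree at most $D$ over a field with $q$ elements vanishes at a uniform point with probability at most $D/q$.

\subsection{Encoding by alternating forms}

Let $\F$ be a finite field of characteristic two. A \emph{form} of degree $d$ is an alternating $d$-linear function. Under the wedge product, the coordinate functions $\theta_e$ of $\F^N$ commute and satisfy $\theta_e\wedge\theta_e=0$. Inserting the $e$th basis vector as the first argument of a form acts as the derivative $\partial_e$ with respect to $\theta_e$.

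A \emph{form system} has unknown forms $A=(A_1,\dots,A_L)$ on $\F^N$, of prescribed degrees $1\leq d_i\leq D$. Its equations have the types
\[
 A_i=\text{a given form},\qquad A_i=A_j+A_l,\qquad A_i=A_j\wedge A_l,
\]
\[
 A_i(x_1,\dots,x_{d_i})=\sum_{e=1}^N\theta_e(x_1)\,A_{j_e}(x_2,\dots,x_{d_i}).
\]
The last type says that $A_{j_e}=\partial_eA_i$ for all $e$. Each equation is a multilinear identity in at most $D$ vectors $x_1,x_2,\dots$. It involves the unknowns only through their values on subtuples of these vectors.

\begin{lemma}\label{lem:encode}
Given a 3-CNF formula with $\ell$ clauses, let $h\geq2$ be least with $2^{h^2}\geq3\ell$. One can construct in time $2^{O(h^2)}$ a form system with $D=2h$ and $N,L\leq2^{O(h)}$ whose solutions are in bijection with the satisfying assignments.
\end{lemma}

\begin{proof}
We may assume that every variable occurs and that every clause has three literal occurrences. Assign the occurrences to distinct coordinates of a vector $a$ of length $2^{h^2}$. Let $\pi_0$ cyclically permute the occurrences of each variable, and $\pi_1$ those of each clause. Let $e_0$ indicate the unused coordinates and $e_1$ the positive literals. With $a':=a+e_1$, satisfying assignments correspond to solutions of
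\begin{equation}\label{eq:vector}
 a\odot a=a,\qquad e_0\odot a=0,\qquad \pi_0a=a,\qquad a'\odot\pi_1a'\odot\pi_1^2a'=0 .
\end{equation}
By Bene\v s's theorem \cite{Ben}, every permutation of $\{0,1\}^{h^2}$ is an efficiently computable product of $2h^2-1$ layers, each swapping some pairs that differ in one fixed bit. A layer acts as $a\mapsto a+e\odot(a+\pi a)$, where $e$ is a given mask and $\pi$ flips that bit. So \eqref{eq:vector} can be evaluated with $O(h^2)$ sums, entrywise products and bit flips.

Index the coordinates by $(i_1,\dots,i_h)$ with $i_j\in\{0,1\}^h$. Use $N=2h2^h$ generators $\theta_{j,i},\theta'_{j,i}$, and represent $a$ by
\[
 [a]:=\sum a_{i_1\dots i_h}\,\theta_{1,i_1}\wedge\dots\wedge\theta_{h,i_h}.
\]
A form of degree $h$ has this shape exactly when it is fixed by $\sum_i\theta_{j,i}\wedge\partial_{j,i}$ for every $j$. Indeed, each monomial must then contain an odd number of unprimed generators from each of the $h$ groups.

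A bit flip $\pi$ in the $j$th index is the operator $\sum_i\theta_{j,\pi i}\wedge\partial_{j,i}$. Applying $\sum_i\theta'_{j,i}\wedge\partial_{j,i}$ for all $j$ turns $[b]$ into a primed copy $[b]'$. Applying $\sum_i\theta_{j,i}\wedge\partial_{j,i}\partial'_{j,i}$ for all $j$ turns $[a]\wedge[b]'$ into $[a\odot b]$.

Introduce an unknown for every intermediate result. There are $\mathrm{poly}(N)$ of them, their degrees lie between $1$ and $2h$, and all are determined by $[a]$.
\end{proof}

\subsection{An agreement lemma}

From now on, the system of Lemma~\ref{lem:encode} is assumed to have at most one solution, denoted by $A^\dagger$ if it exists. Set
\[
 k:=3D+3,\qquad q:=|\F|=2^{4^k},\qquad \chi(x):=(-1)^{\operatorname{Tr}_{\F/\F_2}x}.
\]
The notation $o(1)$ refers to $h\to\infty$ and is uniform in all other data.

For a subspace $E\subseteq\F^k$, let $\cA(E)$ be the space of $L$-tuples of forms on $E$ of degrees $d_1,\dots,d_L$. We call its elements \emph{labels}. A label $\alpha\in\cA:=\cA(\F^k)$ has coordinates $\alpha_{i,I}$ with $I\subseteq[k]$ and $|I|=d_i$. A random subspace can be sampled by extending the span of $D$ uniform vectors. Therefore
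\begin{equation}\label{eq:vanish}
 \Pr[\beta|_{E'}=0]\leq D/q
\end{equation}
whenever $0\neq\beta\in\cA(E)$ and $E'\subseteq E$ is a uniform subspace of a given dimension at least $D$.

Let $U:\F^k\to\F^N$ be linear. Call $\beta\in\cA(E)$ \emph{admissible} for $U$ if all equations of the system hold for all $s_1,s_2,\ldots\in E$ when we put $x_j=Us_j$ and replace each value $A_i(x_{j_1},x_{j_2},\dots)$ by $\beta_i(s_{j_1},s_{j_2},\dots)$. Restrictions of admissible labels are admissible. The restriction of the pullback $U^*A^\dagger$ is the \emph{true} label. All other admissible labels are \emph{spurious}.

Let $U$ and $\tau\in\cA^*$ be independent and uniform. The group $\GL_k(\F)$ acts by change of basis on $U$, $\tau$, subspaces and labels. It preserves the distribution, admissibility and the pairing $\langle\alpha,\tau\rangle$. The words \emph{invariant} and \emph{equivariant} refer to this action.

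Let $\eta_1,\dots,\eta_r$ be a basis of the annihilator of $E$. Let $\cF_E$ be the $\sigma$-algebra generated by $U|_E$ and by the values $\langle\alpha,\tau\rangle$ for which every component of $\alpha$ is a multiple of $\eta_1\wedge\dots\wedge\eta_r$. If $E$ is spanned by the basis vectors indexed by $S$, then $\cF_E$ is generated by the columns of $U$ in $S$ and the coordinates $\tau_{i,I}$ with $I\supseteq[k]\setminus S$. Any two subspaces are coordinate subspaces in a suitable basis. This gives three facts.
\begin{itemize}
\item If $E'\subseteq E$, then $\cF_{E'}\subseteq\cF_E$.
\item $\cF_E$ and $\cF_{E'}$ are conditionally independent given $\cF_{E\cap E'}$.
\item If $E$ has codimension greater than $D$, then $\cF_E$ is generated by $U|_E$ alone.
\end{itemize}
For an invariant real function $\phi(U,\tau)$ and a hyperplane $E$, we also have
\begin{equation}\label{eq:mix}
 \Var\E[\phi\mid\cF_E]\leq(D/q)\Var\phi .
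\end{equation}
Indeed, the character $\chi(\langle\Xi,U\rangle+\langle\alpha,\tau\rangle)$ survives the conditioning only if the rows of $\Xi$ lie in $E$ and $\alpha|_E=0$. A nontrivial character does so for at most a fraction $D/q$ of the hyperplanes. Since the left side of \eqref{eq:mix} is the same for all $E$, averaging over $E$ and using Parseval's identity proves it. The same argument gives the factor $1/q$ for a $\GL_j$-invariant function of a uniform matrix with $j$ columns, conditioned on $j-1$ columns.

The next lemma says that spurious labels cannot be chosen consistently, even on a small constant fraction of the intersections.

\begin{lemma}\label{lem:agree}
For each hyperplane $E$, let $f_E$ be an $\cF_E$-measurable subprobability distribution on the spurious labels in $\cA(E)$. Suppose that this family is equivariant. Then, for distinct hyperplanes $E$ and $E'$,
\begin{equation}\label{eq:agree}
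 \E\sum_{\beta|_{E\cap E'}=\beta'|_{E\cap E'}}f_E(\beta)f_{E'}(\beta')=o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to small intersections.}
Extend the family to smaller subspaces $E'$ by
\begin{equation}\label{eq:tower}
 f_{E'}(\zeta):=\E\Bigl[\sum_{\beta|_{E'}=\zeta}f_E(\beta)\Bigm|\cF_{E'}\Bigr],
\end{equation}
where $E\supset E'$ is a hyperplane. The choice of $E$ does not matter: the maps of determinant one that fix $E'$ pointwise act trivially on $\cF_{E'}$ and $\cA(E')$, and they act transitively on these hyperplanes. So the extended family is equivariant, and \eqref{eq:tower} holds for all nested proper subspaces.

Put $p_j:=\E\sum_\beta f_E(\beta)^2$ for $\dim E=j$. By conditional independence, the left side of \eqref{eq:agree} equals $p_{\dim(E\cap E')}$ for any two proper subspaces. We must show that $p_{k-2}=o(1)$.

Let $D<j\leq k-2$ and $\dim E=j+1$. Let $E'$ and $E''$ be independent uniform hyperplanes of $E$. By \eqref{eq:tower} and the Cauchy--Schwarz inequality,
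\[
 p_j^2=\Bigl(\E\sum_\beta f_E(\beta)\,\E_{E'}f_{E'}(\beta|_{E'})\Bigr)^2
 \leq\E\,\E_{E',E''}\max_\beta f_{E'}(\beta|_{E'})f_{E''}(\beta|_{E''})
 \leq p_{j-1}+\frac1q .
\]
The term $1/q$ accounts for $E'=E''$. It now suffices to prove $p_D\leq2q^{-1/2}$, since induction then gives $p_{k-2}\leq2q^{-2^{-k}}=o(1)$.

\emph{Step 2: conditioning on a popular label.}
Suppose that $p_D>2q^{-1/2}$. Take independent coordinate subspaces $E_0$ and $E_1$ of dimensions $D$ and $D+2$. Put $U_0:=U|_{E_0}$ and $X:=U|_{E_1}$. The space $E_0\oplus E_1$ has codimension $D+1$, so $f_{E_0\oplus E_1}$ depends only on $(U_0,X)$. Draw $\beta$ from it, drawing nothing with the remaining probability.

Fix $U_0$ and $\zeta\in\cA(E_0)$. Let $\mathcal B$ be the event $\beta|_{E_0}=\zeta$, and let $\pi:=f_{E_0}(\zeta)$ be its probability. For $d\in[D]$, let $E^d$ be spanned by $E_0$ and the first $d$ basis vectors of $E_1$. Let $\zeta_d$ be an extension of $\zeta$ to $E^d$ that maximizes $f_{E^d}$; it is a function of the first $d$ columns of $X$. Define
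\[
 \epsilon_d:=\Pr[\mathcal B,\ \beta|_{E^d}\neq\zeta_d\mid U_0],\qquad
 \epsilon_0:=\Pr[\mathcal B,\ \beta|_{E_1}\text{ is true}\mid U_0].
\]
Nonnegative numbers satisfy $(\sum_ia_i-\max_ia_i)^2\leq\sum_{i\neq j}a_ia_j$. So $\E\sum_\zeta\epsilon_d^2$ is at most the probability that two independent draws from $f_{E^d}$ differ but agree on $E_0$. By equivariance we may replace $E_0$ by a random subspace of $E^d$, and \eqref{eq:vanish} bounds this probability by $D/q$. Likewise $\E\sum_\zeta\epsilon_0\leq D/q$, because the labels on hyperplanes are spurious. Thus
\[
 \E\sum_\zeta\sum_{d=0}^D\epsilon_d^2\leq\frac{2D^2}{q},\qquad
 \E\sum_\zeta\pi\leq1,\qquad \E\sum_\zeta\pi^2>2q^{-1/2}.
\]
Some $(U_0,\zeta)$ therefore satisfies $\pi^2>q^{-1/2}\pi+\frac{q^{1/2}}{2D^2}\sum_d\epsilon_d^2$. For this choice,
\[
 \pi>q^{-1/2},\qquad \epsilon_d/\pi\leq\epsilon:=2Dq^{-1/4}\quad(0\leq d\leq D).
\]
Note that $LN^D\epsilon=o(1)$.

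Condition on this $U_0$ and on $\mathcal B$. The law of $(X,\beta|_{E_1})$ is invariant under $\GL(E_1)$, and the density of $X$ has second moment at most $1/\pi$. By the matrix version of \eqref{eq:mix}, the first $D+1$ columns of $X$ are within total variation distance $(q\pi)^{-1/2}\leq\epsilon$ of uniform.

Let $B_i(x_1,\dots,x_{d_i})$ be the value of the $i$th component of $\zeta_{d_i}$ on the first $d_i$ basis vectors of $E_1$, when the corresponding columns of $X$ are $x_1,\dots,x_{d_i}$. By invariance, any fixed linearly independent $s_1,\dots,s_{d_i}\in E_1$ satisfy
\begin{equation}\label{eq:plural}
 \Pr[\beta_i(s_1,\dots,s_{d_i})\neq B_i(Xs_1,\dots,Xs_{d_i})]\leq\epsilon .
\end{equation}

\emph{Step 3: decoding a solution.}
Fix scalars $(a,a')\neq(0,0)$ and an argument of $B_i$. Since $\beta_i$ is multilinear, three applications of \eqref{eq:plural} and the total variation bound show that
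\begin{equation}\label{eq:linear}
 B_i(\dots,ax+a'x',\dots)=aB_i(\dots,x,\dots)+a'B_i(\dots,x',\dots)
\end{equation}
fails with probability at most $4\epsilon$ for independent uniform vectors.

Independently for each argument, draw uniform vectors $b_1,\dots,b_N$ and uniform scalars $a_1,\dots,a_N$, and insert $\sum_ja_jb_j$. Except with probability $O(D/q)$, each list of vectors is a basis and each $a_1$ is nonzero. Expanding one argument at a time uses at most $2N^D$ instances of \eqref{eq:linear}. For fixed scalars with each $a_1\neq0$, every instance involves independent uniform vectors. So the full expansion is valid except with probability $O(N^D\epsilon)$. Fixing the bases by averaging, we obtain a multilinear function $A_i$ that agrees with $B_i$ outside a set of density $O(N^D\epsilon)$.

Now apply \eqref{eq:plural} to random $s_1,\dots,s_{d_i}$. Distinct multilinear functions on $E_1$ differ at more than half of all tuples. A union bound over $i$ therefore gives $\beta|_{E_1}=X^*A$ with probability $1-o(1)$.

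The label $\beta$ is alternating and admissible. Hence $A$ satisfies the alternation identities and all equations of the system at the first $D$ columns of $X$, with probability $1-o(1)$. These columns are nearly uniform and the identities have degree at most $D$, so the identities hold everywhere. Thus $A$ is a solution, and $A=A^\dagger$. Then $\beta|_{E_1}$ is true with probability $1-o(1)$, contradicting $\epsilon_0/\pi\leq\epsilon$.
\end{proof}

\subsection{A space with at most one large entry per block}

A \emph{table} is an invariant real function $T(U,\alpha)$, with $\alpha\in\cA$, that vanishes unless $\alpha$ is admissible for $U$. Tables form a linear space. Put
\[
 g(U,\tau):=\sum_\alpha T(U,\alpha)\chi(\langle\alpha,\tau\rangle),\qquad
 \|T\|^2:=\E\sum_\alpha T(U,\alpha)^2=\E g^2 .
\]
Let $E_\circ$ be the span of the first $k-1$ basis vectors. A \emph{block} $\omega$ is a value of the coordinates that generate $\cF_{E_\circ}$. The remaining coordinates are $\tau_0:=(\tau_{i,I})_{k\notin I}$ and the last column $b$ of $U$. For $\sigma=(\beta,\eta)\in\Omega:=\cA(E_\circ)\times\F^N$, define the Fourier coefficient
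\[
 z_\omega(\sigma):=\E\bigl[g\cdot\chi(\langle\beta,\tau_0\rangle+\langle\eta,b\rangle)\bigm|\omega\bigr].
\]
The map $T\mapsto(z_\omega)_\omega$ is linear and rational, and $\E\|z_\omega\|^2=\|T\|^2$.

Suppose that $A^\dagger$ exists, and fix $\omega$. The coordinate $(U^*A^\dagger)_{i,I}$ is constant if $k\notin I$. If $k\in I$, it is linear in $b$, while $\tau_{i,I}$ is constant. So $\langle U^*A^\dagger,\tau\rangle$ is a \emph{linear} function of $(\tau_0,b)$. Call its coefficient vector $\sigma^\dagger=\sigma^\dagger(\omega)$. The indicator $T^\dagger$ of the true labels is a table, and its block $z_\omega$ is the unit vector at $\sigma^\dagger$.

\begin{proposition}\label{prop:spread}
Every table satisfies
\[
 \E\max_{\sigma\neq\sigma^\dagger}z_\omega(\sigma)^2\leq o(1)\,\|T\|^2 .
\]
If the system has no solution, this holds with the maximum over all $\sigma\in\Omega$.
\end{proposition}

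\begin{proof}
Let $\|T\|=1$. For a hyperplane $E$ and $\beta\in\cA(E)$, put
\[
 g_E^\beta:=\sum_{\alpha|_E=\beta}T(U,\alpha)\chi(\langle\alpha,\tau\rangle),\qquad
 M_E:=\max_{\beta\text{ spurious}}\E\bigl[|g_E^\beta|\bigm|\cF_E\bigr],
\]
an empty maximum being zero. As a function of $\tau_0$, the term $g_{E_\circ}^\beta$ is the component of $g$ of frequency $\beta$. Hence $z_\omega(\beta,\eta)=0$ for inadmissible $\beta$, and $|z_\omega(\beta,\eta)|\leq M_{E_\circ}$ for spurious $\beta$.

Let $f_E$ be uniform on the maximizers in $M_E$, or zero if there are none. Set
\[
 s_E:=\sum_\beta f_E(\beta)\sgn g_E^\beta .
\]
Then $|s_E|\leq1$ and $\E[gs_E]=\E M_E$, and this value does not depend on $E$. For $E\neq E'$, choose a basis adapted to both and average $s_Es_{E'}$ over the coordinates $\tau_{i,I}$ whose basis vectors lie in $E\cap E'$. The weights $f_E$ and $f_{E'}$ do not depend on these coordinates, and $\sgn g_E^\beta$ is a multiple of the character of frequency $\beta|_{E\cap E'}$. So only pairs of labels that agree on $E\cap E'$ contribute. Lemma~\ref{lem:agree} gives $\E[s_Es_{E'}]\leq o(1)$. Averaging over hyperplanes,
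\[
 (\E M_{E_\circ})^2=\bigl(\E[g\,\E_Es_E]\bigr)^2\leq\E_{E,E'}\E[s_Es_{E'}]\leq1/q+o(1).
\]
Moreover $M_{E_\circ}\leq\E[|g|\mid\cF_{E_\circ}]=:\E|g|+\Delta$, where $\E\Delta^2\leq D/q$ by \eqref{eq:mix}. Since $\E|g|\leq1$ and $\E M_{E_\circ}^2\leq1$, we obtain
\[
 \E M_{E_\circ}^2\leq\E M_{E_\circ}+\sqrt{D/q}=o(1).
\]

It remains to treat the true label $\beta$. In $g_{E_\circ}^\beta$, the sum of the terms with $\alpha\neq U^*A^\dagger$ has mean square at most $D/q$, by invariance and \eqref{eq:vanish}. The remaining term contributes to $z_\omega(\beta,\eta)$ a Fourier coefficient of $b\mapsto T(U,U^*A^\dagger)$. Its frequency is nonzero unless $(\beta,\eta)=\sigma^\dagger$. This function is unchanged when $b$ is multiplied by a nonzero scalar, so each coefficient of nonzero frequency occurs at least $q-1$ times. By Parseval's identity, the largest of them has mean square at most $1/(q-1)$.
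\end{proof}

\subsection{The reduction}

Fix $\kappa>\kappa_*$. By \eqref{eq:threshold} and monotonicity, some $Y$ has $\min_\rho\Psi_\kappa(Y,\rho)>0$. By continuity we may take its atoms rational and its probabilities dyadic. For a finite set $\Omega$, copies $(Y^\sigma)_{\sigma\in\Omega}$ of $Y$, and $z\in\R^\Omega$, put
\[
 S_z:=\sum_\sigma z(\sigma)(Y^\sigma-\E Y).
\]
Let $z^{(2)}$ be the second largest of the numbers $|z(\sigma)|$.

\begin{lemma}\label{lem:gadget}
There are an integer $t$ and constants $\gamma_0,\epsilon_0,C_0>0$, depending only on $Y$ and $\kappa$, such that the following hold whenever the $Y^\sigma$ are $t$-wise independent.
\begin{enumerate}
\item[(i)] $\E\varphi_\kappa(S_z)\geq\gamma_0\|z\|^2-C_0(z^{(2)})^2$.
\item[(ii)] If $\E Y+S_z\in\cC$ almost surely, then $\|z\|=1$ and $\|z\|_\infty>\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a sequence of unit vectors $z$ along which $z^{(2)}\to0$, $t\to\infty$, and the entry of largest modulus tends to $\rho\geq0$. For fully independent copies, Lindeberg's theorem gives $S_z\to Z_\rho$ in distribution. These sums are uniformly subgaussian, so all moments converge. Moments of order at most $t$ are the same for $t$-wise independent copies, and $Z_\rho$ is determined by its moments. Hence $S_z\to Z_\rho$ in distribution in this case too, with bounded fourth moments. In particular $\E\varphi_\kappa(S_z)\to\Psi_\kappa(Y,\rho)$.

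Put $\gamma_0:=\frac12\min_\rho\Psi_\kappa(Y,\rho)$. Recall that $\varphi_\kappa$ is even. Also $Y$ is not constant, so $\E Y+Z_0$ has a negative coordinate with positive probability. A subsequence argument now gives $t\geq4$ and $\epsilon_0>0$ with two properties for unit vectors $z$:
\begin{itemize}
\item if $z^{(2)}\leq\epsilon_0$, then $\E\varphi_\kappa(S_z)\geq\gamma_0$;
\item if $\|z\|_\infty\leq\epsilon_0$, then $\E Y+S_z\notin\cC$ with positive probability.
\end{itemize}
Since always $\E\varphi_\kappa(S_z)\geq-2\|z\|^2\tr\Cov Y$, part (i) follows for large $C_0$.

For (ii), some pair $(u,v)$ of $Y$ has $\E u\,\E v>0$. Otherwise every pair of $Z_\rho$ would lie on an axis, where $\varphi_\kappa\leq0$. In that pair of $\E Y+S_z$, the product of the two coordinates has mean $\E u\,\E v\,(1-\|z\|^2)$. Complementarity forces $\|z\|=1$, and the second property applies.
\end{proof}

We can now prove the second half of the threshold result.

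\begin{theorem}\label{thm:hard}
Fix $\kappa>\kappa_*$ and $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm decides, with bounded error, whether $r_*=0$ on all rational instances with
\[
 \kappa(H)\leq\kappa,\qquad n\leq m\leq n+n^\varepsilon .
\]
Then 3-SAT with $\ell$ clauses can be decided in randomized time $\exp(2^{O(\sqrt{\log\ell})})$. In particular, $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\ell^{o(1)}})$.
\end{theorem}

\begin{proof}
Valiant and Vazirani \cite{VV} give a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. So it suffices to decide formulas with at most one satisfying assignment. Apply Lemma~\ref{lem:encode} and form the space of tables. We may assume that $h$ is large.

Realize $t$-wise independent copies $(Y^\sigma)_{\sigma\in\Omega}$ on a uniform sample space $\mathcal Z$ of size $|\Omega|^t$. To do so, identify $\Omega$ with a field of characteristic two, evaluate a random polynomial of degree less than $t$ at $\sigma$, and read $Y^\sigma$ from a fixed number of bits of the value. For a table $T$, define the concatenated vector
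\[
 y(T):=\bigl(\E Y+S_{z_\omega}(s)\bigr)_{\omega,\ s\in\mathcal Z}.
\]
The vectors $y(T)-y(0)$ form a rational subspace. Let $H$ be the orthogonal projector with this kernel, and let $c:=Hy(0)$. The solutions of $Hy=c$ are exactly the vectors $y(T)$.

\emph{Condition number.} We have $z_\omega^{(2)}\leq\max_{\sigma\neq\sigma^\dagger}|z_\omega(\sigma)|$. By Lemma~\ref{lem:gadget}(i) and Proposition~\ref{prop:spread}, $\varphi_\kappa(y(T)-y(0))$ is a positive multiple of
\[
 \E_{\omega,s}\,\varphi_\kappa(S_{z_\omega}(s))\geq(\gamma_0-o(1))\|T\|^2\geq0 .
\]
Lemma~\ref{lem:phi}(i) gives $\mu_C\geq1/\kappa$ and $\kappa(H)\leq\kappa$, whether or not the formula is satisfiable.

\emph{Solvability.} If the formula is satisfiable, then $y(T^\dagger)=(Y^{\sigma^\dagger(\omega)}(s))_{\omega,s}\in\cC$, so $r_*=0$. If it is unsatisfiable, suppose that $y(T)\in\cC$ for some table $T$. Lemma~\ref{lem:gadget}(ii) gives $\|z_\omega\|=1$ and $\|z_\omega\|_\infty>\epsilon_0$ for every $\omega$. This contradicts Proposition~\ref{prop:spread}. So $r_*>0$.

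\emph{Size.} Every index set above has size at most $q^{O(Nk+L2^k)}=\exp(2^{O(h)})$, and $h=O(\sqrt{\log\ell})$. The indicators of the orbits of admissible pairs $(U,\alpha)$ form a basis of the tables. So enumeration and Gaussian elimination compute $(H,c)$ in time $\exp(2^{O(h)})$.

This instance has $n_0$ pairs and $2n_0$ rows, for some $n_0$. Append $\lceil n_0^{1/\varepsilon}\rceil$ new pairs, each with the single equation $(u_i-v_i)/2=0$. The new diagonal block has norm $1/\sqrt2$ and modulus $1/2>1/\kappa$. Thus solvability and the bound $\kappa(H)\leq\kappa$ are preserved, and now $m-n=n_0\leq n^\varepsilon$. The assumed algorithm decides this instance in the stated time.
\end{proof}

\begin{remark}
An algorithm with any finite approximation ratio decides whether $r_*=0$. Under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\ell^{o(1)}})$, the best ratio achievable in polynomial time is therefore a constant for each $\kappa<\kappa_*$, and no finite ratio is achievable for $\kappa>\kappa_*$.
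\end{remark}

\section{Concluding Remarks}\label{sec:end}

The condition $\mu_C>0$ gives uniqueness and a global error bound for all $m\geq n$. For overdetermined systems, efficient solvability requires more. Theorems~\ref{thm:alg} and~\ref{thm:hard} place its limit at the constant $\kappa_*$ of \eqref{eq:threshold}, both for exact solution and for least-squares approximation.

Several questions remain. We have characterized $\kappa_*$ exactly but located it numerically only in $[4.35,7.3]$, and the case $\kappa=\kappa_*$ is not covered. Our reduction is superpolynomial, so the hardness assumption is stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$; a polynomial-size reduction would close this gap. Finally, Algorithm~\ref{alg} solves many semidefinite subproblems and is not intended for practical use. It would be useful to know whether a method based only on products with $H$ and $H^\top$ can reach the same threshold in a dimension-independent number of iterations per halving.

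\end{document}
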